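# No Strength in Numbers: A Bounded Adversary Can Veto Consensus in Swarms That Keep a Safety Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contamination game of Moshe and Agmon, disk-shaped robots with limited and obstructed vision adopt the majority state among the robots they see, and a healthy swarm tries to convert a group of adversaries. The existing analysis treats formations that hold still, and suggests that each of them falls to sufficiently many attackers. We show that a formation that responds to its attackers can hold out forever. Let $R$ be the sensing range in units of the robot radius, and suppose that healthy robots always end their moves at least $\varepsilon$ clear of every adversary. We construct a formation of $O(R^{26}\varepsilon^{-6})$ adversaries that never loses a member, whatever the size and strategy of the healthy swarm. The adversaries travel $O(R)$ per step and move after the healthy robots, which gives them no extra information against a deterministic strategy. The number of adversaries that such a swarm can tolerate is therefore bounded independently of its size, even under central control. Conversely, if the blind radius is $r>0$, then $O(R)$ centrally controlled robots with no speed limit convert any $f\le 10^{-4}\min(r,R-r)$ adversaries within $f$ steps.

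## 1 Introduction

A robot swarm often has to agree on a common value using only local observations. When some members work against the agreement, the basic question is how many of them can be tolerated. In the classical settings the answer grows with the population: $3f+1$ participants can overcome $f$ faulty ones, both in message-passing agreement (Pease, Shostak and Lamport 1980) and in synchronous robot gathering (Agmon and Peleg 2006).

The contamination problem (Avrahami and Agmon 2019) poses this question for robots that have bodies. Each robot is healthy or contaminated, and repeatedly takes the majority state among the robots it sees. Robots block both each other's view and each other's motion.

Moshe and Agmon (2022) recast the problem as a game between two fully informed players. They measure a formation by its weak point conquer (WPC) value, an estimate of the number of attackers needed to convert it. They bound this value by a quantity proportional to the sensing range, however large the formation is. Their analysis sets aside the motion of the defenders. It leaves open whether a large enough healthy swarm can actually win the game.

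In this paper we show that a swarm that keeps a safety distance from its opponents cannot. A bounded number of adversaries stand in a closed wall and maintain, behind it, a mirror image of the attackers. Every attacker that a wall agent sees is then cancelled by an image that it also sees. The difficulty is that a closed wall is curved, so there is less room inside it than outside, and a slight distortion of the image can destroy many lines of sight at once. We overcome this by small movements of the wall agents and of the images. We then give a strategy that does reach consensus against few adversaries.

## 2 Contributions

Lengths are measured in robot radii, and $r<R$ are the minimal and maximal observation radii. A healthy strategy is *$\varepsilon$-cautious* if every robot that it moves comes to rest at least $\varepsilon$ clear of every contaminated robot. In each step the contaminated player moves second.

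Our main result, Theorem 6, is that $O(R^{26}\varepsilon^{-6})$ contaminated agents, each travelling $O(R)$ per step, can all remain contaminated forever against every $\varepsilon$-cautious strategy. It holds for all observation radii. The healthy swarm may be arbitrarily large, arbitrarily fast and centrally controlled. Thus the obstacle to consensus is not confined to local algorithms, and no bound of the WPC type extends to formations that can respond.

Three corollaries vary the assumptions.

- Caution is not needed if the contaminated player may move both before and after the healthy player (Corollary 1).
- Moves may be simultaneous, and the healthy strategy randomized, if the healthy agents are cautious and sufficiently slow (Corollary 2).
- Caution is not needed in a long rectangular arena of width $W$ (a multiple of 10), where $O(WR)$ agents can hold a wall across the arena (Corollary 3).

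Theorem 10 gives a centralized cautious strategy that defeats any $10^{-4}\min(r,R-r)$ adversaries. For fixed $\varepsilon$ and a fixed ratio $r/R>0$, the largest tolerable number of adversaries therefore lies between two powers of $R$. We have not tried to optimize the exponent 26.

## 3 Related Work

The closest work is that of Moshe and Agmon (2022), whose sensing model and update rule we use. Besides bounding the WPC value, they show by a symmetry argument that anonymous, oblivious and silent robots without a common coordinate system cannot deterministically move a uniform circle. That result concerns one maneuver under weak capabilities. Ours concerns consensus itself under central control.

Resilient consensus on networks is usually guaranteed by connectivity conditions (LeBlanc et al. 2013). In the contamination game the adversary can change the network by placing its bodies. Attacks on collective decisions in swarms have been studied by Canciani et al. (2019), among others. Ashkenazi et al. (2023) consider surrounding and isolating Byzantine robots, and our positive result also starts by confining the adversaries.

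Sets that resist majority rule on a fixed graph are well understood (Morris 2000; Peleg 2002; Flocchini 2009). In the continuum, local averaging followed by thresholding approximates motion by mean curvature (Evans 1993), under which every bounded region disappears. Our construction has to overcome the same disadvantage of convexity.

Answering a move by its reflection is folklore in combinatorial games. Tracking an image of the opponent is standard in pursuit games (Aigner and Fromme 1984). To our knowledge, the use of a reflection to cancel votes under occlusion is new, as is the method for closing the mirror into a bounded ring.

We use one outside result, the local lemma of Erdős and Lovász (1975). Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $k\ge1$ of the others. If $4pk\le1$, then with positive probability none of the events occurs.

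## 4 The Contamination Game with Moving Formations

### 4.1 Preliminaries

Agents are closed disks of radius 1 in the plane, and we identify them with their centers. A configuration is *legal* if the centers are pairwise at distance at least 2. We write $r=S_{min}$ and $R=S_{max}$, where $0\le r<R$ and $R>2$.

**Definition 1.** The *slack* of two agents $a,b$ in a configuration $X$ is
$$\operatorname{sl}_X(a,b)=\min\Big\{|a-b|-r,\ \ R-|a-b|,\ \ \min_{z\in X\setminus\{a,b\}}\operatorname{dist}(z,[a,b])-1\Big\}.$$
The agents *observe* each other if their slack is positive.

Moving every agent by at most $\delta$ changes each slack by at most $2\delta$.

In an *update*, every agent simultaneously takes the majority state among itself and the agents it observes. Ties go to the healthy state. So a contaminated agent keeps its state exactly when it observes at least as many contaminated agents as healthy ones.

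Moshe and Agmon let both players move at once, and do not specify speeds or how conflicting moves are resolved. We fix these points as follows.

> **The Contamination Game**
> The contaminated player places $f$ agents. The healthy player then places $n$ agents at distance at least 3 from their convex hull. Each step consists of a move of the healthy player, a move of the contaminated player, and an update. In a move, a player takes the agents that currently have its state along continuous paths of any length. All other agents stand still, and the configuration must remain legal. *Consensus* is reached when all agents are healthy.

Against a deterministic strategy, the second player sees only what it could have computed. Simultaneous moves are treated in Corollary 2.

**Definition 2.** Let $0<\varepsilon\le1$. A healthy strategy is *$\varepsilon$-cautious* if every agent that it moves ends the move at distance at least $2+\varepsilon$ from every contaminated agent.

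Healthy agents may still touch each other, and they may touch opponents in passing.

**Definition 3.** The *resilience* $f^*_\varepsilon$ is the supremum of the integers $f$ for which some number of healthy agents has an $\varepsilon$-cautious strategy that reaches consensus against every opponent starting with at most $f$ agents.

We use two elementary observations.

**(O1)** If both ends of a segment are at distance at least 2 from $z$, and some point of it is at distance less than 2, then the segment contains the point of its line nearest to $z$.

**(O2)** Suppose a ray from $x$ makes an angle at least $\theta\le90^\circ$ with a line through $x$. If $z$ lies on that line or on its other side, then $z$ is at distance at least $|z-x|\sin\theta$ from the ray.

All constants implied by $O(\cdot)$ are absolute.

## 5 Bounding the Resilience

Consider first a straight wall of touching agents. Nothing can pass through it or see through it. If the defender reflects the attackers in the line of the wall, every wall agent observes as many friends as enemies. In this section we bend such a wall into a circle.

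### 5.1 The Fortress

Set
$$\gamma=\frac{\varepsilon}{10^4R^2},\qquad \mu=\frac{c_1\gamma^2}{R^3},\qquad \alpha=\frac{\mu}{100R},\qquad \eta=\frac{\alpha^3}{12800}.$$
Here $c_1\le1$ is a small absolute constant, fixed in Lemma 1. Let $C_2$ be a large absolute constant. Let $\rho$ be the least number with $\rho\ge C_2R/\alpha^3$ for which $N=2\pi\rho/(2+4\gamma)$ is an integer. Let $\Gamma$ be the circle of radius $\rho$ about the origin.

We give a point $x\ne0$ the *flat coordinates* $(s,y)$. Here $y=|x|-\rho$ is its *height*, and $s\in\mathbb R/2\pi\rho\mathbb Z$ is the arclength coordinate of its radial projection on $\Gamma$. Its *depth* is $-y$. The *flat distance* is $d=\sqrt{\Delta s^2+\Delta y^2}$. For large $C_2$ the following hold.

**(F1)** If $x,x'$ have heights in $[-100R,100R]$ and $\min(d(x,x'),|x-x'|)\le5$, then $d(x,x')^2$ and $|x-x'|^2$ differ by at most $\eta$.

**(F2)** Let $w\in\Gamma$, measure $s$ from $w$, and use the Cartesian frame given by the tangent and the outer normal at $w$. If $\min(d(x,w),|x-w|)\le3R$, then the Cartesian and flat coordinate vectors of $x$ differ by at most $\mu/100$.

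For (F1), use
$$|x-x'|^2=\Delta y^2+4(\rho+y)(\rho+y')\sin^2(\Delta s/2\rho),$$
which gives an error $O(R/\rho)$. For (F2), the Cartesian coordinates are $\big((\rho+y)\sin(s/\rho),\ (\rho+y)\cos(s/\rho)-\rho\big)$, which gives an error $O(R^2/\rho)$.

**Definition 4.** For $i\in\mathbb Z/N\mathbb Z$, the $i$th *post* is the arc
$$I_i=\{(i(2+4\gamma)+t,\ 0):0\le t\le\gamma\}.$$
A *wall* is a set $G=\{w_i\}$ of agents, called *guards*, with $w_i\in I_i$. A *siege* is a finite legal set $H$ of agents outside $\Gamma$, each at distance at least $2+\varepsilon/2$ from every post.

Consecutive guards are at a distance between $2+2\gamma$ and $2+5\gamma$. Every point of $\Gamma$ is within arclength $1+3\gamma$ of a guard. With (F1), this gives a third fact.

**(F3)** In a legal configuration containing a wall, every other agent has $|y|>1.7$. In particular, no agent can cross $\Gamma$.

### 5.2 Removing Borderline Observations

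The attackers may arrange many lines of sight that are only barely open. The guards first step away from all such coincidences.

**Lemma 1.** *For every siege $H$ there is a wall $G$ such that $|\operatorname{sl}_{G\cup H}(w,h)|>\mu$ for all $w\in G$ and $h\in H$.*

*Proof.* Choose each $w_i$ uniformly and independently in $I_i$. Pairs with $|w_i-h|>R+1$ have slack below $-1$. For any other pair, (F2) and (F3) place $h$ more than $1.6$ above the tangent at $w_i$, and indeed above the tangent at every point of $I_i$. Let $\theta\in(0,90^\circ]$ be the angle between $[w_i,h]$ and the tangent at $w_i$.

If $\theta<25^\circ$, the segment has length greater than 3. It passes within $(2+5\gamma)\sin26^\circ<0.9$ of a neighboring guard, so the slack is below $-0.1$.

If $\theta\ge25^\circ$, then by (O2) every guard other than $w_i,w_{i\pm1}$ is at distance at least $3.9\sin25^\circ>1.6$ from the segment.

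It therefore suffices to avoid the following events. Let $B_i$ be the event that, for some $h\in H$ with $|w_i-h|\le R+1$ and $\theta\ge25^\circ$, one of these holds:

1. $|w_i-h|$ is within $\mu$ of $r$ or of $R$;
2. $\operatorname{dist}(b,[w_i,h])$ is within $\mu$ of 1 for some $b\in(H\setminus\{h\})\cup\{w_{i-1},w_{i+1}\}$.

Fix $w_{i\pm1}$, and write $w_i=w(t)$ with $0\le t\le\gamma$.

In the first case, $h$ lies within distance 1 of one of the two circles of radii $r$ and $R$ about $w(0)$. By packing, there are $O(R)$ such agents. For each of them, the function
$$|w(t)-h|^2=\rho^2+|h|^2-2\rho|h|\cos(\Delta s/\rho)$$
has second derivative at least 1. It therefore lies in a given interval of length $O(R\mu)$ on a set of $t$ of measure $O(\sqrt{R\mu})$. The first case has total measure $O(R^{3/2}\sqrt\mu)=O(\sqrt{c_1}\,\gamma)$.

In the second case there are $O(R^4)$ possible pairs $(h,b)$. By (O1), the angle $\psi$ at $h$ between $b$ and $w(t)$ is acute, and
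$$\big|\,|b-h|\sin\psi-1\,\big|\le\mu.$$
Since $|b-h|\ge2$, this confines the direction of $w(t)-h$ to two arcs of length $O(\mu)$. That direction turns monotonically with $t$, at the rate $\sin\theta/|w(t)-h|$. For the values of $t$ under consideration, the rate is at least $\sin25^\circ/(R+1)$. Each pair thus contributes measure $O(R\mu)$. The total is $O(R^5\mu)=O(c_1\gamma)$.

Hence $\Pr(B_i)=O(\sqrt{c_1})$, and we fix $c_1$ so that this is at most $1/16$. The event $B_i$ depends only on $w_{i-1},w_i,w_{i+1}$, so it is mutually independent of all but four of the other events. The local lemma completes the proof. ∎

### 5.3 Building the Image

The map $(s,y)\mapsto(s,-y)$ contracts distances slightly along the wall. The images of touching attackers would therefore overlap, and the attackers can form a touching chain all the way around. The next lemma removes all overlaps by small radial displacements.

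**Lemma 2.** *Let $V$ be a finite set of points with heights in $[0,R]$ and pairwise flat distances satisfying $d^2\ge4-\eta$. There is a function $u:V\to[0,\mu/50]$ such that the points $(s,y+u)$ have pairwise flat distances satisfying $d^2\ge4+\eta$.*

*Proof.* Put $\lambda=\alpha/80$. We take $u=\alpha y+8\lambda\chi$ for a function $\chi:V\to[0,1]$ to be chosen. Then $0\le u\le2\alpha R=\mu/50$.

A pair with $d>2.1$ ends at flat distance at least $2.1-8\lambda>2.05$. So we consider only pairs with $d\le2.1$. Call such a pair an *edge* if $|\Delta y|<1/2$, and a *level edge* if $|\Delta y|\le\lambda$.

An edge has $1.9\le|\Delta s|\le2.1$. If two edges left a point in the same $s$-direction, their other ends would have $d^2<1.04$, which is impossible. So the edges form disjoint paths and cycles. Every cycle winds around $\Gamma$, and hence has more than $16/\alpha+1$ edges.

We choose $\chi$ so that
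$$|\Delta\chi|\ge\tfrac12\ \text{ on level edges},\qquad |\Delta\chi|\le\tfrac{\alpha}{16}\ \text{ on all other edges}.$$
On a cycle with exactly one level edge, let $\chi$ increase in equal steps from 0 to 1 along the rest of the cycle. On any other component, delete the level edges and give each remaining piece a constant value in $\{0,\frac12,1\}$. Pieces joined by a level edge receive different values, which is possible because paths and cycles are 3-colorable.

Let $\Delta y'=(1+\alpha)\Delta y+8\lambda\Delta\chi$ be the new height difference of a pair.

On a level edge, $|\Delta y'|\ge4\lambda-2\lambda=2\lambda$. So $d^2$ grows by at least $3\lambda^2$.

For every other pair with $d\le2.1$, we have $|\Delta y|>\lambda$ and $8\lambda|\Delta\chi|\le\frac\alpha2|\Delta y|$. For edges this follows from the choice of $\chi$, and for the remaining pairs from $|\Delta y|\ge1/2$. Hence $|\Delta y'|\ge(1+\alpha/2)|\Delta y|$, and $d^2$ grows by at least $\alpha\lambda^2$.

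In both cases the growth is at least $\alpha\lambda^2=2\eta$. ∎

**Definition 5.** Given a siege $H$, choose a wall $G$ by Lemma 1. Let $V$ be the set of agents of $H$ that some guard observes in $G\cup H$. By (F1), Lemma 2 applies to $V$. The *image* of $h=(s,y)\in V$ is
$$h^*=(s,\,-y-u(h)).$$
We call $G\cup V^*$ a *response* to $H$, where $V^*$ is the set of images.

Images have depths between $1.7$ and $R+1$. Any two of them satisfy $d^2\ge4+\eta$. For any point $w$ of a post,
$$d(h^*,w)^2\ge d(h,w)^2\ge(2+\varepsilon/2)^2-\eta\ge4+\eta.$$
By (F1), a response is therefore legal.

**Lemma 3.** *Consider a legal configuration consisting of a response $G\cup V^*$ to $H$, any agents outside $\Gamma$, and any agents at depth at least $R+10$. If $w\in G$, $h\in H$ and $\operatorname{sl}_{G\cup H}(w,h)\ge-\mu$, then $h\in V$ and $w$ observes $h^*$.*

*Proof.* By Lemma 1 the slack exceeds $\mu$, so $h\in V$. Put $x^*=x$ for guards, and let $\tau$ be the reflection in the tangent at $w$. By (F2) and the bound on $u$,
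$$|x^*-\tau x|\le\frac\mu{100}+\frac\mu{50}+\frac\mu{100}<\frac{\mu}{10}$$
for every $x\in G\cup V$ such that $x$ or $x^*$ is within $R+1$ of $w$. Taking $x=h$ gives $r<|w-h^*|<R$.

Suppose that another guard or image $x^*$ is within distance 1 of $[w,h^*]$. Then $\tau x$ is within $1+\mu/5$ of $[w,\tau h]$. Reflecting back, $x$ is within $1+\mu/5$ of $[w,h]$. This contradicts the bound on the slack.

The segment $[w,h^*]$ lies in the disk bounded by $\Gamma$, so by (F3) no outside agent blocks it. Agents at depth at least $R+10$ are too far from $w$ to block it. ∎

To let the guards move, we left narrow gaps in the wall. We must check that the images cannot be converted through them.

**Lemma 4.** *In a legal configuration containing a wall, an agent inside $\Gamma$ observes at most one agent outside $\Gamma$.*

*Proof.* Let an inside agent $z$ observe an outside agent $h$. By (F3), $z$ is inside the polygon of the guards. So $[z,h]$ crosses a side $[w,w']$ of that polygon at a point $q$. This point is farther than 1 from both guards, and hence within $2.5\gamma$ of the midpoint of the side.

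By (O1), the whole line through $z$ and $h$ is farther than 1 from $w$ and from $w'$. If $\varphi$ is its angle with the normal of the side, then $(2+5\gamma)\cos\varphi>2$, so $\sin^2\varphi<5\gamma$. Thus $[z,h]$ stays within
$$2.5\gamma+R\sqrt{5\gamma}<0.03$$
of the ray from the origin through the midpoint of $[w,w']$.

The rays belonging to different sides make angles of at least $2/\rho$, and $|z|\ge\rho/2$. So $z$ is this close to only one of them.

If $z$ observed two outside agents, both would therefore lie within $0.03$ of the same ray, and farther along it than $z$. The one that is less far along would be within $0.06$ of the segment from $z$ to the other, and would block it. ∎

### 5.4 Holding the Fortress

Agents that are not needed as images wait in a reserve. Divide the range of $s$ into *columns* of equal width between 10 and 11. By packing, a response has at most $13(R+3)/\pi<11R$ images in each column.

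Give each column $\lceil11R\rceil$ agents and as many *slots*. The slots lie one unit from the left edge of the column, at depths $R+10,R+15,R+20,\dots$, all less than $70R$. The *aisle* of the column is the line six units from its left edge. These lengths are measured in flat coordinates.

The *fortress* consists of the $N$ guards and the agents of all columns. Its size is
$$O(\rho R)=O(R^2/\alpha^3)=O(R^{26}\varepsilon^{-6}).$$
It *displays* a response if its agents occupy that response and the remaining agents of each column occupy slots of that column.

**Lemma 5.** *Suppose that the fortress displays a response to some siege, and that all other agents form a siege $H$. In one move the fortress can display a response to $H$, with each agent travelling $O(R)$.*

*Proof.* Withdraw the images one at a time, deepest first. Each moves radially to depth $R+5$ and then sideways to its aisle. It follows the aisle to the depth of an empty slot, and moves sideways into the slot.

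On the first leg, its flat distances to the guards and to the remaining images do not decrease, and it stays at least 5 from every slot. On the other legs it stays at flat distance at least 4 from every agent. By (F1) the motion is legal.

Next, slide the guards along their posts to the new wall. This is legal because $H$ is a siege. Finally, deploy the new images by running their withdrawal backwards. ∎

We can now prove the main result.

**Theorem 6.** *Let $0\le r<R$, $R>2$ and $0<\varepsilon\le1$. In the game of Section 4.1, the contaminated player has an opening with $O(R^{26}\varepsilon^{-6})$ agents and a strategy with the following property. Against any number of healthy agents following any $\varepsilon$-cautious strategy, none of these agents ever becomes healthy. Each of them travels $O(R)$ per step.*

*Proof.* Open with the fortress displaying a response to the empty siege. Call all other agents *outsiders*, whatever their state. The contaminated player never moves an outsider. We show by induction that the outsiders form a siege after every move, and that the fortress stays contaminated.

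The outsiders form a siege at the opening. During a healthy move, none of them can cross $\Gamma$, by (F3). Each one that moves ends at distance at least $2+\varepsilon$ from every guard. It is then at distance at least $2+\varepsilon-\gamma\ge2+\varepsilon/2$ from every post. So the outsiders again form a siege $H$, and by Lemma 5 the fortress can display a response to it.

Now consider the update.

- An agent in a slot is too deep to observe any outsider.
- If a guard $w$ observes an outsider $h$, then $\operatorname{sl}_{G\cup H}(w,h)>0$. By Lemma 3, $w$ also observes $h^*$. Distinct outsiders have distinct images.
- An image observes at least one guard, by Lemma 3, and at most one outsider, by Lemma 4.

So every member of the fortress observes at least as many members as outsiders, and it remains contaminated. ∎

### 5.5 Other Rules of Motion

Caution serves only to keep the posts free. If the guards can keep them free by themselves, the assumption can be dropped.

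**Corollary 1.** *Suppose that in each step the contaminated player moves both before and after the healthy player. Then $O(R^{26})$ agents can remain contaminated forever against every healthy strategy.*

*Proof.* Use the fortress with $\varepsilon=1$. At the opening and during each healthy move, the guards stand at height 1 above the left ends of their posts. As in (F3), the outsiders cannot cross the circle $y=1$, and their heights exceed $2.7$. So they form a siege.

After the healthy move, the guards descend radially, which takes them away from all nearby outsiders, and the fortress responds as before. After the update, the guards retrace their paths. This is legal because no outsider has moved in between, and the images are clear of the posts. ∎

The margin in Lemma 1 also allows the fortress to act on old information.

**Corollary 2.** *Suppose that the players move simultaneously, each knowing only the past. Suppose that each healthy agent travels at most $\mu/2=\Theta(\varepsilon^2R^{-7})$ per step, and that the healthy strategy is $\varepsilon$-cautious with respect to the positions at the start of the step. Then the conclusion of Theorem 6 holds, even if that strategy is randomized.*

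*Proof.* The fortress responds to the siege $H$ present at the start of the step. During the step, the outsiders stay farther than 2 from every post, so the two motions do not conflict. Their new positions form a siege, as before.

If a guard $w$ observes the new position of $h$, then $\operatorname{sl}_{G\cup H}(w,h)>-\mu$. By Lemma 3, $w$ observes $h^*$. The rest of the proof of Theorem 6 is unchanged. ∎

Finally, a wall that can rest against the sides of an arena need not bend, and its guards need not move.

**Corollary 3.** *Confine the bodies to a rectangle $[0,W]\times[-100R,B]$, where $W$ is a positive multiple of 10, and let the healthy agents start above the horizontal axis. With the order of moves of Section 4.1, $O(WR)$ agents can remain contaminated forever against every healthy strategy.*

*Proof.* Fix guards at $(1,0),(3,0),\dots,(W-1,0)$. No agent can cross this wall or see across it. After each healthy move, occupy the exact reflections of the outsiders that some guard observes. This is done as in Lemma 5, in Cartesian coordinates.

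By symmetry, each guard observes the image of every outsider that it observes. The agents behind the wall observe no outsider. ∎

## 6 A Winning Strategy against Few Adversaries

We now show that the powers given to the contaminated player do not by themselves prevent consensus. Throughout this section,
$$1\le f\le10^{-4}\min(r,R-r),\qquad L=\frac{r+R}{2}.$$
The strategy encloses the adversaries in pens that are smaller than the blind radius, so that they cannot support one another. It then converts them through a window.

### 6.1 Penning the Adversaries

Suppose that at most $f$ agents are designated as *captives*, and that these include all contaminated agents. The other agents are *free*. Free agents that are not in use are parked far from the captives and from each other.

Around each captive, take an upward-pointing equilateral triangle of inradius 20. Whenever two triangles meet, replace them by the smallest upward-pointing equilateral triangle containing both.

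Merging does not increase the sum of the inradii. Indeed, put the origin in both triangles and write them as $\{x:\langle x,e_j\rangle\le a_j\}$ and $\{x:\langle x,e_j\rangle\le a'_j\}$, where $e_1,e_2,e_3$ are the unit normals. Their inradii are $\frac13\sum a_j$ and $\frac13\sum a_j'$, and $\max(a_j,a_j')\le a_j+a_j'$.

When the triangles are disjoint, move the sides of each inwards by a common amount between 5 and 6, so that its side length is an even integer. The resulting triangles are at least 10 apart. Each has side length at least 50, and these lengths sum to less than $70f$. Every captive is at least 14 inside its triangle.

**Definition 6.** The *trap* consists of the following free agents.

- *Closed pens.* Place agents at spacing 2 along the boundary of each triangle, including its vertices.
- *The open pen.* Modify one triangle with the highest apex. Omit its apex agent. Rotate its two legs outwards about the base corners, through equal angles, until their top agents are $3.8$ apart. The pen becomes a trapezoid $Q$. Its top side is the *window*, with midpoint $m$.
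- *Lamps.* Place agents at arclength spacing 3 along the two arcs of radii $L$ and $2L$ about $m$ that lie within $50^\circ$ of the upward vertical.

If the modified triangle has side $\ell\ge50$, the base angle $\beta$ of $Q$ satisfies $\cos\beta=\frac12-\frac{0.9}{\ell-2}$. So $60^\circ<\beta<62^\circ$, and no agent is displaced by more than $1.1$.

It follows that the trap is legal and that every pen has diameter less than $80f<r$. The pens are more than 8 apart, and none reaches more than 2 above the window.

Every point on the boundary of a pen is within $1.9$ of an agent of that pen, so no captive can leave. A line of sight can cross the boundary of a pen only through the window.

**Lemma 7.** *Wherever the captives stand in their pens, the healthy player can withdraw the trap to the parking places. It can then withdraw a highest captive of $Q$, if that captive is healthy. It can also build a trap from $O(R)$ parked agents.*

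*Proof.* The outer lamps leave radially, followed by the inner lamps. Then each pen agent in turn moves three units along the outer normal of its side. All other agents of its pen, and the captives in it, lie on or behind that side. So its distances to them do not decrease, and it stays farther than 5 from the other pens.

The agent is now outside the closed 2-neighborhoods of all pens. These are disjoint compact convex sets, so their complement is connected, and the agent can reach its parking place.

A highest captive of $Q$ can then move straight up until it is at distance 3 from $Q$, and leave in the same way. A trap is built by running its withdrawal backwards. It contains $O(f+R)=O(R)$ agents. ∎

### 6.2 Converting the Captives

The next two lemmas hold for any legal positions of the captives in their pens. Note first that no captive observes another. Two captives in the same pen are closer than $r$, and two in different pens are separated by the boundary of a closed pen.

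**Lemma 8.** *A highest captive $p$ of $Q$ is healthy after the update.*

*Proof.* It suffices to show that $p$ observes a lamp.

We first claim that $p$ is at distance at least $\sqrt3$ from the line of each leg. If the foot of the perpendicular lies on the leg, it is within 1 of a pen agent, and the claim follows. Otherwise the foot lies beyond the top of the leg, since the base angle is acute. The interior angle at the top is less than $120^\circ$, so the distance is at least $2\sin60^\circ$.

Write $p=m+(x,-z)$. The claim gives
$$|x|\le1.9-\frac{\sqrt3}{\sin\beta}+z\cot\beta\le z\tan30^\circ .$$
Also, $p$ is at distance at least 2 from both ends of the window, so $|p-m|^2\ge4-1.9^2>0.6^2$. Hence, for each point $q$ of the window with $|q-m|\le0.1$, the ray from $p$ through $q$ is within $40^\circ$ of the vertical. We check that this ray is farther than 1 from every pen agent and every other captive.

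- The base agents and the other captives of $Q$ are no higher than $p$. By (O2), their distance from the ray is at least $2\sin50^\circ$.
- Both $p$ and $q$ are more than $1.5$ from the line of each leg, and on the same side of it. So $[p,q]$ is clear of the legs. By (O2), the part of the ray beyond $q$ is at distance at least $1.5\sin50^\circ>1$ from them.
- The other pens are more than 8 from $Q$ and reach at most 2 above the window. The ray rises more than 3 above the window within distance 4 of $q$.

As $q$ varies, these rays fill an angle of at least $0.2\cos40^\circ/(80f)>1/(600f)$. They meet the inner arc at distance at least $L/2$ from $p$. They therefore cover a subarc of length at least $L/(1200f)>3$, and one of them passes through the center of a lamp.

This ray passes within $0.1$ of $m$, so it is nearly radial and no other lamp blocks it. The distance from $p$ to the lamp is within $80f$ of $L$, and hence lies between $r$ and $R$. ∎

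**Lemma 9.** *No healthy agent becomes contaminated in the update.*

*Proof.* Captives and parked agents observe no captive. The same holds for the outer lamps, since their distance from $Q$ is at least $2L-80f>R$.

A pen agent is closer than $r$ to the captives of its own pen, and the captives of other closed pens are hidden from it. It remains to rule out a line of sight from a captive of $Q$ to an agent of another pen. Such a line would cross the window at an angle $\psi$ to the horizontal with $\sin\psi\le2/8$. By (O1), it would pass within $1.9\sin\psi<1$ of an end of the window, and so be blocked.

An inner lamp $a$ observes at most $f$ contaminated agents. At least $f$ outer lamps lie within $6f$ of the point of the outer arc radially above $a$. For each such lamp $b$, we have $r<L\le|a-b|\le L+6f<R$.

The segment $[a,b]$ lies far above the pens, and it is everywhere within $1^\circ$ of the radial direction. Its points within distance 1 of either arc are therefore within $1.1$ of $a$ or $b$. Distinct lamps are more than $2.9$ apart, so none blocks the segment. Thus $a$ observes at least $f$ healthy agents, and it stays healthy. ∎

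**Theorem 10.** *Let $1\le f\le10^{-4}\min(r,R-r)$. In the game of Section 4.1, $O(R)$ healthy agents have a centralized 1-cautious strategy that reaches consensus within $f$ steps against any opponent starting with $f$ agents. No healthy agent is ever contaminated.*

*Proof.* The healthy agents start in distant parking places, and the initial captives are the $f$ contaminated agents. In each step, the healthy player withdraws the old trap, if there is one. It also withdraws a highest captive of the old open pen, which becomes free. It then builds a trap around the remaining captives.

The released captive is healthy by Lemma 8, so these motions are possible by Lemma 7. By Lemma 9, the captives always include all contaminated agents. Every agent that moves comes to rest at distance more than 3 from all captives, so the strategy is 1-cautious.

In step $f$ only one captive remains. By Lemma 8, it is healthy after the update. ∎

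Theorems 6 and 10 together bound the resilience from both sides.

**Corollary 4.** *There is an absolute constant $C$ such that, for $0\le r<R$, $R>2$ and $0<\varepsilon\le1$,*
$$\big\lfloor10^{-4}\min(r,R-r)\big\rfloor\ \le\ f^*_\varepsilon\ \le\ CR^{26}\varepsilon^{-6}.$$

## 7 Conclusions and Future Work

We studied the contamination game when a formation can respond to an attack. If the healthy agents keep a safety distance and the adversary moves second, then a bounded number of adversaries can prevent consensus forever. Adding robots, memory or communication does not change this. Against a number of adversaries that is small compared with $\min(r,R-r)$, consensus can be forced without losses.

Several questions remain open.

- The bounds of Corollary 4 are far apart. We do not know whether $O(R)$ agents suffice for a fortress.
- We do not know whether a bounded fortress exists in the open plane when the attackers may come to rest touching the wall and the defender moves only once per step.
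- Our results do not cover fast randomized strategies under simultaneous moves, or adversaries whose step length is much smaller than the sensing range.
- The strategy of Theorem 10 is centralized, and we do not know whether a local rule can match it.
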